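# The likelihood ratio test for translation mixtures with unbounded parameter: chi-square and divergent cases.

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the locations in a mixture range over the whole line, the likelihood ratio test (LRT) statistic is expected to diverge and the test to lose its local power. We show that this is not forced by the translation structure. Arbitrarily close to any given density there is a smooth, everywhere positive density for which the LRT for contamination has a $\chi^2_1$ limit, with no penalty and no bound on the parameters. For the same density we obtain the limit for $p_0$ against $p$ populations, for all $p_0<p\le\infty$, and the test of one population against several is asymptotically uniformly most powerful. In the opposite direction, for every positive log-concave density the statistic diverges along a subsequence of sample sizes. This is sharp: the $\chi^2_1$ limit can hold along another subsequence.

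**Keywords:** Likelihood ratio test, mixture models, Hartigan's phenomenon, Wilks' theorem, log-concavity, contiguity.

**Short title:** Unbounded mixtures with chi-square limits

## 1 Introduction

Translation mixtures are the basic example in which likelihood asymptotics break down. Let $f$ be a density on $\mathbb R$ and $f_t=f(\cdot-t)$. For a probability measure $G$ and i.i.d. observations $X_1,\dots,X_n$, set
$$g_G=\int f_t\,dG(t),\qquad \ell_n(G)=\sum_{l=1}^n\log g_G(X_l).$$
Let $\mathcal G_p$ be the set of $G$ with at most $p$ atoms, $\mathcal G_\infty$ the set of all $G$, and $\mathcal G_c=\{(1-\pi)\delta_0+\pi\delta_t:\ 0\le\pi\le1,\ t\in\mathbb R\}$. The LRT statistics for contamination and for $p_0$ against $p$ populations are
$$\lambda_n=\sup_{\mathcal G_c}\ell_n-\ell_n(\delta_0),\qquad \lambda_n(p_0,p)=\sup_{\mathcal G_p}\ell_n-\sup_{\mathcal G_{p_0}}\ell_n .$$

For Gaussian $f$, Hartigan (1985) found that $\lambda_n\to\infty$ under the null hypothesis. The rate and the limit law are due to Bickel and Chernoff (1993) and Liu and Shao (2004), and the resulting loss in the speed of separation to Hall and Stewart (2005). Other divergence results are in Liu et al. (2003) and Fukumizu (2003). Azaïs, Gassiat and Mercadier (2006) proved that the Gaussian test has local power equal to its level. They obtained the same conclusion for a class of heavy-tailed densities when a bound on $t$ is sent to infinity after $n$, and they regard divergence as the general behaviour for unbounded parameters.

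Finite limits are usually obtained in one of two ways. One may bound the parameters and assume square integrable likelihood ratios. The limit is then a functional of a Gaussian process; see Gassiat (2002), Azaïs et al. (2006, 2009) and Zhang and Volgushev (2025). Or one may penalize small weights. This gives chi-bar-square limits, but for a different statistic; see Chen et al. (2001), Li et al. (2009) and Li and Chen (2010).

In this paper we ask whether Hartigan's phenomenon occurs for **every** positive density $f$. Positivity matters. For a compactly supported $f$, distant translates miss the data and the parameter set is bounded in effect. For a positive $f$ all translates are equivalent measures, and every $t$ competes. Our results are the following.

- The answer is no. For an $L^1$-dense set of positive Schwartz densities, $2\lambda_n$ converges to $\chi^2_1$, and every $2\lambda_n(p_0,p)$ has an explicit finite-dimensional limit (Theorem 2).
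- For these densities the unbounded LRT loses no power. In particular, the test of one population against several is asymptotically most powerful against every contiguous sequence of mixtures (Corollary 1).
- The answer is yes, along a subsequence, for all positive log-concave densities, with no integrability assumption on likelihood ratios. The restriction to a subsequence cannot be removed (Theorem 3).

The mechanism behind Theorem 2 is that a translate may put some mass where there are no observations yet. This lost mass lowers the likelihood, and it can outweigh every random gain. For one fixed pair of densities the effect is known: Battey et al. (2024) show that the estimated weight is zero with probability tending to one when the likelihood ratio has tail index one. Here the effect has to be produced for all translates at once, including those tending to $f$, and for all large $n$, although every empty region is eventually filled.

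Section 2 gives an expansion of the LRT under assumptions on the lost mass. Section 3 contains the results for positive densities, and Section 4 those for log-concave densities. Proofs are in Section 5.

**Practical scope**

The densities of Theorem 2 are constructed for the purpose and are not proposed as models. They show that the asymptotic behaviour of the unbounded LRT depends on features of $f$ with arbitrarily small probability. Positivity, smoothness and finite Fisher information therefore cannot suffice for a general theorem on divergence or loss of power.

## 2 Expansion of the LRT when translated populations lose mass.

Let $G_0=\sum_{i=1}^{p_0}\pi_i\delta_{\theta_i}$ be the true mixing distribution and $g=g_{G_0}$. In this section $p_0$ is fixed, but $f$ and $G_0$ may depend on $n$, and $n$ may run along a subsequence. We write $|B|$ for the Lebesgue measure of a set $B$, and $C,c$ for positive constants.

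Let $s$ be the vector of the $3p_0-1$ scores
$$\frac{f_{\theta_i}-f_{\theta_{p_0}}}{g}\quad(i<p_0),\qquad -\frac{f'(\cdot-\theta_i)}{g}\quad(i\le p_0),\qquad \frac{f''(\cdot-\theta_i)}{2g}\quad(i\le p_0).$$
Set
$$\Gamma=\int ss^Tg,\qquad W_n=\frac1{\sqrt n}\sum_{l=1}^ns(X_l),\qquad Q_n(z)=z^TW_n-\tfrac12z^T\Gamma z .$$
For $p_0\le p\le\infty$, let $\mathcal C(\mathcal G_p)$ be the cone of all $z=(a,m,v)\in\mathbb R^{p_0-1}\times\mathbb R^{p_0}\times\mathbb R_+^{p_0}$ such that at most $p-p_0$ coordinates of $v$ are nonzero. The class $\mathcal G_c$ is considered only when $G_0=\delta_0$, and then $\mathcal C(\mathcal G_c)=\mathcal C(\mathcal G_1)$.

Define the random measure
$$\nu_n=\frac1n\sum_{l=1}^n\frac{\delta_{X_l}}{g(X_l)} .$$
Its expectation is Lebesgue measure on $\{g>0\}$. Up to a factor $n$, the function $t\mapsto\int f_t\,d\nu_n-1$ is the gradient function of Lindsay (1995). Our Assumptions (LM) on the lost mass are the following.

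**(LM)**

- **(LM1)** $f$ and its first two derivatives converge uniformly to those of a bounded $C^2$ density $f^\infty$. The $\pi_i$ have positive limits and the $\theta_i$ have distinct limits.
- **(LM2)** For $|t|\le1$, $f(x-t)=\gamma(x,t)+b(x,t)$ with $\gamma,b\ge0$. The function $\gamma$ is $C^4$ in $t$, and $\partial_t^r\gamma(x,0)=(-1)^rf^{(r)}(x)$ for $r\le2$. There is a function $E$, vanishing where $f$ does, such that, with $C$ independent of $n$,
$$|\partial_t^r\gamma(x,t)|\le E(x)\quad(0\le r\le4),\qquad\int\frac{E^3}{f^2}\le C,\qquad \mu(t):=\int b(x,t)\,dx\le C|t|^5 .$$
- **(LM3)** As $n\to\infty$ and then $\eta\to0$, the probability tends to one that
$$\int b(x-\theta_i,t)\,d\nu_n(x)\le\tfrac12\mu(t)\quad\text{for all }i\text{ and all }|t|\le\eta .$$
- **(LM4)** For each $\eta>0$ there is $c>0$ such that, with probability tending to one, $\int f_t\,d\nu_n\le1-c$ for all $t$ with $\min_i|t-\theta_i|>\eta$.

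**Theorem 1** *Assume (LM). Let $\mathcal G$ be $\mathcal G_c$ or $\mathcal G_p$, $p_0\le p\le\infty$. Then*
$$\sup_{\mathcal G}\ell_n-\ell_n(G_0)=\sup_{\mathcal C(\mathcal G)}Q_n+o_{\mathbb P}(1).\tag{1}$$

The model thus behaves like a regular parametric model with a cone constraint, as in Chernoff (1954).

### 2.1 Bumps

For $I=[x_I-l,x_I+l]$ let $d(x)=1-(x-x_I)^2/l^2$. Set $\beta_I=\exp(-\log^2d)$ in the interior of $I$, and $\beta_I=0$ elsewhere. A *bump of order* $\omega>0$ *on* $I$ is a function $\varphi=a\,\beta_I^{\omega}$, where $a$ is positive and $C^\infty$ on $\mathbb R$. Bumps are $C^\infty$.

**Lemma 1** *A bump $\varphi$ has a decomposition $\varphi(x-t)=\gamma(x,t)+b(x,t)$ with the properties listed in (LM2). Moreover:*

*(i) both $\sup_xb(x,t)$ and $\mu(t)$ are of the form $\exp\{-(\omega+o(1))\log^2|t|\}$ as $t\to0$, and $\mu$ is bounded away from zero on each set $\{\eta\le|t|\le1\}$;*

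*(ii) for small $|t|$ and $x$ in the interior of $I$, $\ b(x,t)\le C|t|^{1/20}\,d(x)^{-11/12}\mu(t)$.*

**Lemma 2** *Assume (LM1), and that the densities $g$ are supported in a fixed compact set. Let $S$ be compact. Suppose that*

- *$|\{g>0\}\setminus S|\to0$;*
- *$|\{1/(Kn)\le g\le K/n\}|\to0$ for every $K>1$;*
- *$\int_Sf^\infty(x-t)\,dx<1$ whenever $t$ is not the limit of one of the $\theta_i$.*

*Then (LM4) holds.*

**Example.** Let $f$ be a single bump with integral one, and $G_0=\delta_0$. Since $\mathbb E\int d^{-11/12}d\nu_n=\int_Id^{-11/12}<\infty$, Lemma 1(ii) gives (LM3). Lemma 2 applies with $S=I$. Hence $2\lambda_n$ converges in distribution to $\chi^2_1$.

## 3 Asymptotic distribution and power of the unbounded LRT for a dense set of positive densities.

Let $\Sigma$ be the covariance matrix of the last $p_0$ scores after linear regression on the first $2p_0-1$. Let $Z$ be a centered Gaussian vector with covariance $\Sigma$.

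**Theorem 2** *Let $f_*$ be any density on $\mathbb R$ and $\varepsilon>0$. There is an everywhere positive Schwartz density $f$, with finite Fisher information and $\|f-f_*\|_1<\varepsilon$, such that (1) holds for every finitely supported $G_0$. In particular:*

*(i) under $\delta_0$, $2\lambda_n$ converges in distribution to $\chi_1^2$;*

*(ii) under any $G_0$ with exactly $p_0$ atoms, and for any $p_0<p\le\infty$, $2\lambda_n(p_0,p)$ converges in distribution to*
$$\sup\big\{2v^TZ-v^T\Sigma v:\ v\in\mathbb R_+^{p_0}\text{ with at most }p-p_0\text{ nonzero coordinates}\big\}.$$

For $p=p_0+1$ the limit is $\max_i\{\max(Z_i,0)^2/\Sigma_{ii}\}$. For $p\ge2p_0$, which includes the nonparametric case $p=\infty$, it is a chi-bar-square law that does not depend on $p$. For $p_0=1$ it is $\frac12\chi_0^2+\frac12\chi^2_1$, whatever the true location.

Write $\mathbb P_G$ for the law of the sample under $g_G$. Contiguity always means mutual contiguity.

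**Corollary 1** *Let $f$ be as in Theorem 2, and calibrate the tests by their limit laws at a level $\alpha<1/2$.*

*(i) Let $G_n\in\mathcal G_c$. If $\mathbb P_{G_n}$ and $\mathbb P_{\delta_0}$ are contiguous, every subsequence has a further subsequence along which, for some $\sigma\ge0$, their log-likelihood ratio converges to $N(-\sigma^2/2,\sigma^2)$ under $\mathbb P_{\delta_0}$, and $2\lambda_n$ converges to the noncentral $\chi^2_1(\sigma^2)$ under $\mathbb P_{G_n}$. If instead their total variation distance tends to one, the power tends to one.*

*(ii) Let $2\le p\le\infty$, and let $G_n\in\mathcal G_\infty$ be such that $\mathbb P_{G_n}$ and $\mathbb P_{\delta_\theta}$ are contiguous. Let $\phi_n$ be tests of asymptotic level at most $\alpha$ under $\delta_{\theta+a/\sqrt n}$, for every real $a$. Then*
$$\limsup_n\Big\{\mathbb E_{G_n}\phi_n-\mathbb P_{G_n}\big(\text{the test based on }\lambda_n(1,p)\text{ rejects}\big)\Big\}\le0 .$$

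**Remarks:**

- The test in (ii) is asymptotically equivalent to Neyman's $C(\alpha)$ test, on which see Gu et al. (2018). Its usual optimality concerns mixing distributions that shrink to a point. For our densities these exhaust the contiguous directions.
- There is no conflict with Azaïs et al. (2006), who assume $\int f_t^2/f<\infty$. Here this integral is infinite for all $t\ne0$. Otherwise the weight $n^{-1/2}$ at $t$ would give a contiguous alternative, and the proof of Corollary 1 would make $f_t-f$ proportional to $f'$. Fourier transforms show that this is impossible.

## 4 Divergence of the LRT for log-concave densities.

In this section $G_0=\delta_0$. We first record what Hartigan's argument gives; see also Fukumizu (2003).

**Proposition 1** *If $f>0$ and $\int f_t^2/f<\infty$ for an unbounded set of $t$, then $\lambda_n\to\infty$ in probability.*

Log-concavity does not imply this hypothesis. For $f$ proportional to $\exp(-e^{x^2})$, the integral is infinite for every $t\neq0$, so the Gaussian process of the bounded theory does not exist. Nevertheless:

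**Theorem 3** *(i) For every positive log-concave density on $\mathbb R$, there is a sequence of sample sizes along which $\lambda_n\to\infty$ in probability.*

*(ii) There is a positive, even, $C^\infty$ log-concave density, and a sequence of sample sizes along which $2\lambda_n$ converges in distribution to $\chi^2_1$.*

For the density in (ii), Wilks' limit and Hartigan's divergence both occur, along different subsequences. We do not know whether (i) extends to all positive unimodal densities.

## 5 Proofs

### 5.1 Proof of Theorem 1

Write $P_n$ for the empirical mean. Since $g\ge\pi_if_{\theta_i}$, the function $F=1+\sum_iE(\cdot-\theta_i)/g$ has bounded third moment under $g$, and $\|s\|\le CF$. Hence $W_n=O_{\mathbb P}(1)$, $P_nss^T=\Gamma+o_{\mathbb P}(1)$ and $\max_lF(X_l)=O_{\mathbb P}(n^{1/3})$.

⋆ *The information matrix.* By (LM1), $g$ converges pointwise, hence in $L^1$, to a density $g^\infty$, and $s$ converges pointwise on $\{g^\infty>0\}$. By the third moment bound, $\Gamma$ converges to the matrix $\Gamma^\infty$ of the limiting model.

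A null vector of $\Gamma^\infty$ gives a linear relation between distinct translates of $f^\infty$ and their first two derivatives. This relation holds almost everywhere, because all these functions vanish almost everywhere on $\{g^\infty=0\}$. Taking Fourier transforms, we obtain an exponential polynomial that vanishes near $0$, so its coefficients are zero. Thus $\Gamma^\infty$ is positive definite.

⋆ *Decomposition of the likelihood ratio.* Taylor's formula gives
$$\gamma(x,t)=f(x)-tf'(x)+\tfrac12t^2f''(x)+t^3R(x,t),\qquad |R|,\ |\partial_tR|\le E .$$
Integration in $x$ gives $t^3\int R(x,t)\,dx=-\mu(t)$. Let $\rho_{i,t}$ be $R(\cdot-\theta_i,t)/g$ minus its expectation. Then
$$\sup_{|t|\le1}|\sqrt nP_n\rho_{i,t}|\le|\sqrt nP_n\rho_{i,0}|+\int_{-1}^1|\sqrt nP_n\partial_t\rho_{i,t}|\,dt=O_{\mathbb P}(1),\tag{2}$$
since the right-hand side has bounded expectation.

Fix a small $\eta$ and let $V_i=[\theta_i-\eta,\theta_i+\eta]$. For any $G\in\mathcal G_\infty$, let $w$ be its mass outside $\bigcup V_i$, and set
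$$a_i=G(V_i)-(1-w)\pi_i,\qquad m_i=\int_{V_i}(t-\theta_i)\,dG,\qquad v_i=\int_{V_i}(t-\theta_i)^2dG .$$
The vector $u(G)=((a_i)_{i<p_0},m,v)$ is affine in $G$ and vanishes at $G_0$. Since $\sum_ia_i=0$, we have $g_G/g=1+A+B-M$, where
$$A=u(G)^Ts+\sum_i\int_{V_i}(t-\theta_i)^3\rho_{i,t-\theta_i}\,dG,\qquad M=w+\sum_i\int_{V_i}\mu(t-\theta_i)\,dG,$$
$$B=\frac1g\Big\{\sum_i\int_{V_i}b(\cdot-\theta_i,t-\theta_i)\,dG+\int_{(\cup V_i)^c}f_t\,dG\Big\}\ge0 .$$
On the events in (LM3) and (LM4), $P_nB\le(1-c)M$ for all $G$, with $c=c(\eta)\in(0,1/2]$. We work on these events.

⋆ *Upper bound.* Fix $K\ge1$ and consider all $G$ with $\|u(G)\|\le K/\sqrt n$. Uniformly over them, $\max_l|A(X_l)|=o_{\mathbb P}(1)$. By concavity of the logarithm,
$$\log(1+A+B-M)\le\log(1+A)+\frac{B-M}{1+A}.$$
With probability tending to one, the empirical mean of the last term is at most $-cM/2$ for all these $G$. Expand $\log(1+A)$, and use (2) together with $\int_{V_i}|t-\theta_i|^3dG\le\eta v_i$. We obtain, uniformly,
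$$\ell_n(G)-\ell_n(G_0)\le Q_n(\sqrt n\,u(G))-\tfrac c2nM+\eta K^2O_{\mathbb P}(1)+o_{\mathbb P}(1),\tag{3}$$
where the $O_{\mathbb P}(1)$ term depends neither on $\eta$ nor on $K$.

Take $K$ large and then $\eta$ small. For large $n$, with probability close to one, the right-hand side of (3) is negative whenever $\|u(G)\|=K/\sqrt n$. Since $\ell_n$ is concave on the segment from $G_0$ to $G$, every $G$ with $\ell_n(G)\ge\ell_n(G_0)$ then has $\|u(G)\|\le K/\sqrt n$. By (3) it also has $w\le M=O_{\mathbb P}(1/n)$, so it charges every $V_i$.

If such a $G$ belongs to $\mathcal G_p$ with $p<\infty$, at most $p-p_0$ of the $V_i$ contain more than one atom. For the others, $v_i\le\eta|m_i|$. The same inequality holds for $G\in\mathcal G_c$. In all cases $\sqrt n\,u(G)$ lies within $\eta K$ of $\mathcal C(\mathcal G)$. Moving it to the cone changes $Q_n$ by $\eta K^2O_{\mathbb P}(1)$. The upper bound in (1) follows by letting $n\to\infty$, then $\eta\to0$, then $K\to\infty$.

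⋆ *Lower bound.* Let $z=(a,m,v)\in\mathcal C(\mathcal G)$ with $\|z\|\le K$. Put $a_{p_0}=-\sum_{i<p_0}a_i$ and $\pi_i'=\pi_i+a_i/\sqrt n$. Let $G$ give mass $\pi_i'/2$ to each of the points
$$\theta_i+\frac{m_i}{\sqrt n\,\pi_i'}\pm\Big(\frac{v_i}{\sqrt n\,\pi_i'}\Big)^{1/2}.$$
Then $G\in\mathcal G$ and $\sqrt n\,u(G)=z+o(1)$. All displacements are $O(n^{-1/4})$, so $nM\to0$ by (LM2). Since $B\ge0$,
$$\ell_n(G)-\ell_n(G_0)\ge nP_n\log(1+A-M)=Q_n(z)+o_{\mathbb P}(1),$$
uniformly in $z$. The maximizers of $Q_n$ on the cone are $O_{\mathbb P}(1)$, which completes the proof. ∎

### 5.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By an affine change of variable we may take $I=[-1,1]$; the decomposition will be defined for all real $t$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Set
$$\gamma(x,t)=\varphi(x-t)\,\chi\big(t/d(x)^{5/6}\big)\quad(|x|<1),\qquad\gamma(x,t)=0\quad(|x|\ge1).$$
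Its derivatives at $t=0$ are those of $\varphi(x-t)$.

For $r\le4$ we have $|\varphi^{(r)}|\le C\exp(-0.99\,\omega\log^2d)$. Where the cutoff is nonzero, $d(x-t)\le d(x)+2|t|\le3d(x)^{5/6}$. Differentiating the cutoff only produces powers of $d(x)$. Since $0.99\times25/36>0.68$, we may take $E=C\exp(-0.68\,\omega\log^2d)$ on $(-1,1)$. Then $E^3/\varphi^2$ is bounded.

Put $\psi(t)=\exp\{-\omega\log^2(2|t|)\}$. If $b(x,t)\ne0$, then $|x|\le1+|t|$ and $d(x)<(2|t|)^{6/5}$. Hence $d(x-t)\le2|t|(1+C|t|^{1/5})$, and $b(x,t)\le C\psi(t)$ for small $|t|$. On the other hand,
$$\mu(t)\ge\int_{|x|\ge1}\varphi(x-t)\,dx\ge c\int_0^{|t|}e^{-\omega\log^2(2y-y^2)}dy\ge\frac{c\,|t|\,\psi(t)}{\log(1/|t|)}$$
for small $|t|$. The last step keeps only $y\ge|t|(1-1/\log(1/|t|))$. The first integral is also bounded below when $|t|\ge\eta$. These bounds prove (i), and $\mu(t)\le C|t|^5$ follows.

If $|x|<1$ and $b(x,t)\neq0$, then $d(x)^{-11/12}\ge(2|t|)^{-11/10}$. Therefore
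$$\frac{b(x,t)}{\mu(t)}\le\frac{C\log(1/|t|)}{|t|}\le C|t|^{1/10}\log(1/|t|)\,d(x)^{-11/12},$$
which gives (ii). ∎

*Proof of Lemma 2.* Split a bounded interval $B$ into three parts.

- The $\nu_n$-mass of $B\cap\{g>K/n\}$ has mean at most $|B\cap S|+o(1)$ and variance at most $|B|/K$.
- The set $B\cap\{g<1/(Kn)\}$ contains an observation with probability at most $|B|/K$.
- The $\nu_n$-mass of the remaining part has mean $o(1)$.

Since $K$ is arbitrary, $\nu_n(B)\le|B\cap S|+o_{\mathbb P}(1)$. The translates of $f^\infty$ are uniformly equicontinuous. A fine partition of the fixed compact set therefore gives
$$\sup_t\Big\{\int f_t\,d\nu_n-\int_Sf^\infty(x-t)\,dx\Big\}\le o_{\mathbb P}(1).$$
The second integral is continuous in $t$ and vanishes at infinity. So it is bounded away from one outside any neighbourhood of the limiting atoms. ∎

### 5.3 Proof of Theorem 2

We fill the line in stages. At each stage two isolated bumps, which we call *guards*, make every translate lose mass. New guards are installed before the old ones are covered.

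For a constant $c_0\ge1$ and $m\ge1$, set
$$c_m=10^mc_0,\qquad I_m=\Big[c_m-\frac1{4m},c_m+\frac1{4m}\Big],\qquad J_m=\Big[-\frac{c_m}2,\frac{c_m}2\Big],$$
$$\omega_m=1+\frac1m,\qquad\beta_m=\beta_{I_m}+\beta_{-I_m}.$$
A density has *rank* $m$ if it is the sum of a positive multiple of $\beta_m^{\omega_m}$ (the two guards) and of finitely many bumps of order greater than $\omega_m$, each supported in $J_m$, $I_m$ or $-I_m$.

Finite sums of bumps of order $3$ approximate $f_*$ in $L^1$, as one sees by convolution and discretization. Take $c_0$ large, add small guards and normalize. This gives a density of rank $1$ within $\varepsilon/2$ of $f_*$.

Let $\mathcal K_m$ be the compact set of finitely supported $G_0$ whose atoms lie in $[-m,m]$, are at least $1/m$ apart, and have weights at least $1/m$.

⋆ *Step 1: passing from rank $m$ to rank $m+1$.* Let $f$ have rank $m$. Let $\mu_*$ be the function $\mu$ that Lemma 1 attaches to its guard on $I_m$. For $j\ge3$ define
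$$h_j=\beta_{J_m}^{\,j}+\beta_{m+1}^{\,j}+e^{-j^2}\beta_{m+1}^{\omega_{m+1}},\qquad f^{j}=\frac{f+\varepsilon_jh_j}{1+\varepsilon_j\int h_j}.$$
Here the superscript in $f^j$ is an index. The density $f^j$ has rank $m+1$ and is positive in the interior of $J_m$. Choose $\varepsilon_j\in(0,1)$ so small that:

- $\varepsilon_jh_j\to0$ uniformly, with all its derivatives;
- the integrals $\int E^3/\varphi^2$ of the bumps $\varphi$ composing $\varepsilon_jh_j$ tend to zero;
- those of these bumps that have order $j$ satisfy $\sup_xb(x,t)\le|t|\mu_*(t)$ for $|t|\le1$.

The last choice is possible by Lemma 1(i), because $j>\omega_m$.

*Claim.* Assumptions (LM) hold for $f^j$ along any sequence in which $j\to\infty$, $n\to\infty$ and $G_0$ converges in $\mathcal K_m$. No relation between $j$ and $n$ is required.

*Proof of (LM1) and (LM2).* The first is clear, with $f^\infty=f$. For the second, add the decompositions of the bumps and use Hölder's inequality in the form
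$$\frac{(\sum_kE_k)^3}{(\sum_k\varphi_k)^2}\le\sum_k\frac{E_k^3}{\varphi_k^2}.\tag{4}$$
The bound on $\mu$ follows from Lemma 1(i) and the third requirement on $\varepsilon_j$.

*Proof of (LM3).* There are four guards, two old and two new, and a bounded number of other bumps. Each of the others satisfies $\sup_xb(x,t)\le C|t|\mu_*(t)$, by Lemma 1(i) or by the choice of $\varepsilon_j$. Since $\mathbb E\nu_n(\mathbb R)=|\{g>0\}|$ is bounded, their contribution to the integral in (LM3) is at most $O_{\mathbb P}(1)|t|\mu(t)$, uniformly in $t$.

Let $I$ be the interval of a guard. By the definition of $\mathcal K_m$, $g$ vanishes on an interval of length $1/(2m)$ on each side of $I+\theta_i$. For $|t|<1/(2m)$, only observations inside $I+\theta_i$ therefore contribute to this guard's term. By Lemma 1(ii), the term is at most
$$C|t|^{1/20}\mu(t)\int_{I+\theta_i}d(x-\theta_i)^{-11/12}d\nu_n(x)=O_{\mathbb P}(1)|t|^{1/20}\mu(t).$$
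The constant does not depend on $j$, since Lemma 1(ii) is invariant under multiplication of the bump by a constant. This proves (LM3).

*Proof of (LM4).* Let $\Theta$ be the set of limiting atoms. We apply Lemma 2 with
$$S=\big(J_m\cup\pm I_m\cup\pm I_{m+1}\big)+\Theta .$$
Its first condition is clear.

For the second, write $g$ as a sum of at most $3m$ multiples of translates of the three functions
$$f,\qquad\beta_{J_m}^{\,j},\qquad\beta_{m+1}^{\,j}+e^{-j^2}\beta_{m+1}^{\omega_{m+1}}.$$
Where $1/(Kn)\le g\le K/n$, one of these terms lies between $1/(3mKn)$ and $K/n$. We check that for each term this defines a set of vanishing measure.

- For the first function, use $|\{0<f\le C/n\}|\to0$.
- For the second, $\log\beta_{J_m}$ is confined to an interval of length $O(1/j)$. The measure of such a set tends to zero uniformly in the position of the interval, because the image of Lebesgue measure on $J_m$ under $\log\beta_{J_m}$ is finite and has no atoms.
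- The third function lies between $\beta_{m+1}^{\,j}$ and $2\beta_{m+1}^{\,j}$ outside $\{0<\beta_{m+1}<e^{-j}\}$. That set has vanishing measure, and outside it the preceding argument applies.

For the third condition, suppose that $\int_Sf(x-t)\,dx=1$. Then $S$ contains $I_m+t$ and $-I_m+t$, whose centres are $2c_m$ apart. If one of these intervals met $\pm I_{m+1}+\Theta$, the centre of the other would lie within $m+1$ of $\pm8c_m$ or $\pm12c_m$. Such points are outside $S$, because $c_m\ge10m$. Both intervals therefore lie in $(J_m\cup\pm I_m)+\Theta$, which forces $\min\Theta\le t\le\max\Theta$. Then $I_m+t$ must lie in one of the disjoint intervals $I_m+\theta$, $\theta\in\Theta$. Hence $t\in\Theta$, and the claim is proved.

⋆ *Step 2: uniformity in the sample size.* Let $D_n$ be the remainder in (1), and set
$$e_k(f,n)=\sup_{G_0\in\mathcal K_k}\ \max_{\mathcal G}\ \mathbb E\min(1,|D_n|).$$
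Here $\mathcal G$ ranges over $\mathcal G_p$ for $p_0\le p\le k$, over $\mathcal G_\infty$, and over $\mathcal G_c$ when $G_0=\delta_0$.

For fixed $n$, $e_k(\cdot,n)$ is continuous along sequences of densities that converge as in (LM1) and keep $\int(|f'|^3+|f''|^3)/f^2$ bounded. To see this, let $G_0$ converge in $\mathcal K_k$ as well. The law of the sample converges in total variation, and $\Gamma$ converges to a positive definite limit as in Section 5.1. At each sample with positive limiting density, $W_n$ converges. So does $\sup_{\mathcal G}\ell_n$, because $g_G$ converges uniformly in $G$. The expectation is thus jointly continuous in the density and in $G_0$, and $\mathcal K_k$ is compact.

By the claim, Theorem 1 and extraction of subsequences, $e_m(f^j,n)\to0$ as $\min(j,n)\to\infty$. For fixed $n$, $e_k(f^j,n)\to e_k(f,n)$. Since $e_k\le e_m$ for $k\le m$, these two facts give
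$$\lim_{n\to\infty}e_k(f,n)=0,\qquad\lim_{j\to\infty}\ \sup_n|e_k(f^j,n)-e_k(f,n)|=0\qquad(k\le m).\tag{5}$$

⋆ *Step 3: the limiting density.* Start from the density $f^{[1]}$ of rank $1$ found above. Given $f^{[m]}$, apply Step 1 and let $f^{[m+1]}=f^j$. Take $j$ so large that the supremum in (5) is at most $2^{-m}$ for all $k\le m$, and that $r_m=\varepsilon_jh_j$ satisfies
$$\int r_m\le2^{-m-2}\varepsilon,\qquad\int\frac{|r_m'|^3+|r_m''|^3}{r_m^2}\le2^{-m},\qquad\max_{l\le m}\sup_x(1+|x|)^m|r_m^{(l)}(x)|\le2^{-m}.$$
Then $f^{[m]}$ converges in the Schwartz space to the density
$$f=\alpha_1f^{[1]}+\sum_{m\ge1}\alpha_mr_m,\qquad\alpha_m=\prod_{l\ge m}\Big(1+\int r_l\Big)^{-1}\in(0,1).$$
This density is within $\varepsilon$ of $f_*$. It is positive because the $J_m$ exhaust $\mathbb R$. By (4), the third moments of the scores stay bounded along the sequence and are finite for $f$. In particular the Fisher information is finite.

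By the continuity shown in Step 2, for $m\ge k$ and all $n$,
$$e_k(f,n)\le e_k(f^{[m]},n)+2^{1-m}.$$
Let $n\to\infty$, using (5), and then $m\to\infty$. We obtain $e_k(f,n)\to0$ for every $k$. Every finitely supported $G_0$ belongs to $\mathcal K_k$ for all large $k$, so (1) holds.

Finally, $W_n$ converges in distribution to $N(0,\Gamma)$. Maximizing $Q_n$ over the unconstrained coordinates gives (i) and (ii). ∎

### 5.4 Proof of Corollary 1

In both parts $p_0=1$ and $s=(s_1,s_2)$. Let $\mathcal C=\mathbb R\times\{0\}$ in (i) and $\mathcal C=\mathbb R\times\mathbb R_+$ in (ii). Let $\Lambda_n=\ell_n(G_n)-\ell_n(G_0)$.

By contiguity, any subsequence has a further subsequence along which $(\Lambda_n,W_n)$ converges under the null hypothesis to a pair $(\Lambda,W)$ with $\mathbb Ee^\Lambda=1$. As a limit of row sums of i.i.d. vectors, this pair is infinitely divisible. Since $W$ is Gaussian, the Lévy measure is carried by the first axis. Hence $\Lambda=z^TW+\Lambda'$ for some $z\in\mathbb R^2$, with $\Lambda'$ independent of $W$.

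By (1), $\Lambda\le\Psi(W)$ almost surely, where $\Psi(w)=\sup_{y\in\mathcal C}(y^Tw-\frac12y^T\Gamma y)$. As $W$ has full support,
$$\Lambda'\le\inf_w\{\Psi(w)-z^Tw\}\quad\text{almost surely}.$$
By convex duality, the infimum is $-\frac12z^T\Gamma z$ if $z\in\mathcal C$, and $-\infty$ otherwise. Thus $z\in\mathcal C$, and $\mathbb Ee^\Lambda=1$ forces $\Lambda'=-\frac12z^T\Gamma z$. Along the subsequence, therefore,
$$\Lambda_n=Q_n(z)+o_{\mathbb P}(1)\quad\text{for some }z\in\mathcal C.$$

In case (i), Le Cam's third lemma (van der Vaart, 1998, Chapter 6) gives the noncentral limit, with $\sigma^2=z^T\Gamma z$. If the total variation distance tends to one, then $\Lambda_n\to\infty$ under $\mathbb P_{G_n}$, and $\lambda_n\ge\Lambda_n$.

In case (ii), write $z^Ts=as_1+\sigma\tilde s$ with $\sigma\ge0$, where $\tilde s$ is the normalized residual of $s_2$ on $s_1$. Let $\zeta_n=\sqrt nP_n\tilde s$. By (1), $2\lambda_n(1,p)=\max(\zeta_n,0)^2+o_{\mathbb P}(1)$. The power thus tends to $\mathbb P(N(\sigma,1)>z_\alpha)$, where $z_\alpha$ is the upper normal quantile.

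The translation family has finite Fisher information, so it is locally asymptotically normal. The log-likelihood ratio of $G_n$ to $\delta_{\theta+a/\sqrt n}$ is therefore $\sigma\zeta_n-\sigma^2/2+o_{\mathbb P}(1)$. By the Neyman–Pearson lemma, the limiting power of $\phi_n$ is at most $\mathbb P(N(\sigma,1)>z_\alpha)$. ∎

### 5.5 Proof of Proposition 1

Let $\tau_t$ be the norm of $f_t/f-1$ in $L^2(f)$, and let $|t|\to\infty$ through values where it is finite. Then $\tau_t\to\infty$, because the mass of $f_t$ escapes to infinity. The inner product of the unit vector $(f_t/f-1)/\tau_t$ with a bounded function $\phi$ is at most $2\|\phi\|_\infty/\tau_t$ in absolute value. So these vectors tend weakly to zero, and we can select $N$ of them with arbitrarily small correlations.

With weights $1/(\tau_t\sqrt n)$, the corresponding log-likelihood ratios converge jointly to $\xi_j-\frac12$, $j\le N$, where the $\xi_j$ are standard Gaussian variables with these correlations. Since $N$ is arbitrary, $\lambda_n\to\infty$. ∎

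### 5.6 Proof of Theorem 3(i)

Translating $f$ does not change the law of $\lambda_n$, so we place a mode at $0$. Set
$$H(y)=\log\frac{f(0)}{f(\max(y,0))}.$$
This function is convex and nondecreasing; let $h$ be its right derivative. If $h$ is bounded, then $f_t/f$ is bounded for each $t>0$, and Proposition 1 applies. We therefore assume that $h(y)\to\infty$.

The plan is to find a point $x$, which will be the edge of the sample, and many translates whose likelihood ratios truncated at $x$ are nearly orthogonal and lose a negligible mass.

⋆ *Step 1: intervals on which $H$ is almost linear.* This step is a variant of Borel's growth lemma (see Hayman, 1964). Fix a large integer $w$ and put $\delta=w^{-1/2}$. Let $x_0=0$, define $x_i>0$ by $H(x_i)=iw$ for $i\ge1$, and set $\Delta_i=x_{i+1}-x_i$. The $\Delta_i$ are nonincreasing, tend to zero, and have infinite sum.

Call $i\ge2$ *regular* if
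$$\Delta_{i+4}\ge(1-w^{-2})\Delta_{i-2}\qquad\text{and}\qquad\Delta_{i-j}\le2^j\Delta_i\quad(1\le j\le i).$$
If $i$ is not regular, then
$$\Delta_i\le w^2(\Delta_{i-2}-\Delta_{i+4})+\sum_{j=1}^i\frac{\Delta_{i-j}-\Delta_i}{2^j-1}.$$
The sums over $i$ telescope, and $\sum_jj/(2^j-1)<\infty$. Hence the $\Delta_i$ with $i$ not regular have a finite sum.

⋆ *Step 2: choice of a translation.* Put $\Phi_t(y)=(1-\delta)H(y)-2H(y-t)$. Call $(x,t)$ a *record* if $\Phi_t(y)\le\Phi_t(x)$ for all $y\le x$. A record has $\Phi_t(x)\ge0$. If also $H(x)>0$, this implies $t>0$.

Set $t_1=x_1$. Let $t_{i+1}=t_i-\delta\Delta_i$ if
$$2h(x_i+2\Delta_i-t_i)\le(1-2\delta)h(x_i),\tag{6}$$
and $t_{i+1}=t_i+\Delta_i$ otherwise. We show by induction that each $(x_i,t_i)$ is a record. This is clear for $i=1$.

If (6) fails, use the identity
$$\Phi_{t+\Delta}(y+\Delta)=\Phi_t(y)+(1-\delta)\{H(y+\Delta)-H(y)\},$$
whose last term is nondecreasing in $y$. If (6) holds, then $\Phi_{t_{i+1}}\le\Phi_{t_i}$ everywhere, $\Phi_{t_{i+1}}$ is nondecreasing on $[x_i,x_{i+1}]$, and
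$$\Phi_{t_{i+1}}(x_{i+1})-\Phi_{t_i}(x_i)\ge\{(1-\delta)-(1+\delta)(1-2\delta)\}\Delta_ih(x_i)\ge0 .$$
In both cases $(x_{i+1},t_{i+1})$ is a record.

If (6) held for all large regular $i$, Step 1 would give $t_i\to-\infty$, contradicting $t_i>0$. So (6) fails for infinitely many regular $i$. For large such $i$ we have $t_i<x_{i-1}$; otherwise the left side of (6) would be at most $2h(3\Delta_0)$, and (6) would hold.

Choose such an $i=i(w)$, so large that $J=[x_{i-1},x_{i+4}]$ has length at most $1/w$. Set
$$x=x_{i+4},\qquad\kappa=h(x),\qquad n=\lceil\kappa/f(x)\rceil .$$
From now on limits are taken as $w\to\infty$, so that $n\to\infty$. By convexity, $w/\Delta_{i-2}\le h\le w/\Delta_{i+4}$ on $J$. Hence
$$(1-w^{-2})\kappa\le h\le\kappa\quad\text{on }J.\tag{7}$$

⋆ *Step 3: the truncated second moment is carried by $J$.* For $t\in[t_i,x_{i-1}]$ let $q_t=f_t^2/f$ and $A_t=\int_Jq_t$. We claim that, uniformly in $t$,
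$$A_t\to\infty,\qquad\int_{-\infty}^{x_{i-1}}q_t=o(A_t).\tag{8}$$

First take $t=t_i$ and write $q=q_{t_i}$. On $J$ we have $(\log q)'=h(y)-2h(y-t)\ge-\kappa$. So $A_{t_i}\ge q(x_i)\Delta_i/(2w)$.

The record property gives $q(y)\le q(x_i)e^{-\delta(H(x_i)-H(y))}$ for $0\le y\le x_i$. By regularity,
$$\int_0^{x_{i-1}}q\le q(x_i)\Delta_i\sum_{j\ge2}2^je^{-(j-1)\sqrt w}=o(A_{t_i}).$$
The record property also gives $q(x_i)\ge f(0)e^{i\sqrt w}$. Since $\Delta_i\ge2^{-i}\Delta_0$ and $\Delta_0$ increases with $w$, we get $A_{t_i}\to\infty$. Finally $\int_{-\infty}^0q\le1$, because $f_t\le f$ on that half-line. This proves (8) at $t_i$.

For the other $t$, the ratio $q_t/q_{t_i}$ is nondecreasing by log-concavity, and it is at least one on $J$. So (8) persists.

⋆ *Step 4: many separated scales.* Change variable on $J$ to $r=\kappa(x-y)$, which ranges from $0$ to about $5w$. By (7), the density $q_t/A_t$ becomes $(1+O(1/w))\,p_t$, where $p_t$ is the probability density on this range with
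$$p_t(r)\propto e^{-r}f(x-t-r/\kappa)^2,\qquad(\log p_t)'(r)=-1+\frac{2h(y-t)}\kappa\quad\text{a.e.}$$
The density $p_t$ is log-concave, and its median $\mathsf m(t)$ is continuous in $t$.

At $t=x_{i-1}$ the median tends to $\log2$, since $|J|\to0$. At $t=t_i$ and for $r\le w$, we have $y\ge x_{i+3}\ge x_i+2\Delta_i$. The failure of (6) then gives $(\log p_t)'\ge-3\delta$. Integrating over $[r,r+1/\delta]$ shows that $p_{t_i}\le e^3\delta$ on $[0,w/2]$. Hence $\mathsf m(t_i)\ge\sqrt w/(2e^3)$.

Fix $N$. By continuity, for large $w$ there are $u_1,\dots,u_N\in[t_i,x_{i-1}]$ with $\mathsf m(u_j)=w^{j/(3N)}$.

The survival function of $p_t$ is log-concave. Its value at $a\,\mathsf m(t)$ is therefore at least $2^{-a}$ for $0\le a\le1$, and at most $2^{-a}$ for $a\ge1$. Consequently
$$\int\sqrt{p_{u_j}p_{u_k}}\to0\quad(j\ne k),\qquad p_{u_j}(0)\le\frac{\log2}{\mathsf m(u_j)}\to0 .\tag{9}$$
Moreover $h(x-u_j)\ge\kappa/4$ for large $w$. Otherwise $(\log p_{u_j})'\le-1/2$ throughout, and the median would be at most $2\log2$.

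⋆ *Step 5: the likelihood.* For $X$ with density $f$, let
$$Y_j=\frac{f_{u_j}(X)}{f(X)}\mathbf 1_{X\le x},\qquad\pi_j=(nA_{u_j})^{-1/2},\qquad U_j=\pi_j(Y_j-1).$$
The ratio $f_{u_j}/f$ is nondecreasing. So, by (9) and the choice of $n$,
$$\pi_j^2Y_j^2\le\frac{q_{u_j}(x)}{\kappa A_{u_j}}=(1+o(1))\,p_{u_j}(0)\to0 .$$
By log-concavity, the lost mass satisfies $1-\mathbb EY_j=\int_{x-u_j}^\infty f\le4f(x-u_j)/\kappa$. Therefore
$$(n\,\mathbb EU_j)^2\le\frac{32\,q_{u_j}(x)}{\kappa A_{u_j}}\to0 .$$
By (8) and (9), $n\,\mathbb EU_jU_k$ tends to $1$ if $j=k$ and to $0$ otherwise.

The $U_j$ are uniformly $o(1)$. The Lindeberg theorem and a second order expansion thus show that the sums $\sum_l\log(1+U_j(X_l))$ converge jointly to $\xi_j-\frac12$, with $\xi_1,\dots,\xi_N$ independent standard Gaussian variables. Truncation only decreases the likelihood, so $\lambda_n$ is at least each of these sums. The sample sizes $n(w)$ do not depend on $N$, and $N$ is arbitrary. Hence $\lambda_{n(w)}\to\infty$ in probability. ∎

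### 5.7 Proof of Theorem 3(ii)

We construct even log-concave densities $e^{-H_m}$ that are bumps on $[-m,m]$. Start with $H_1=\log^2(1-x^2)+\text{const}$. It is convex, because $-\log(1-x^2)$ is convex and nonnegative.

Given $H_m$, the example of Section 2.1 provides $n_m\ge m$ such that the law of $2\lambda_{n_m}$ is within $2^{-m}$ of $\chi^2_1$ in Lévy distance.

For small $\eta>0$, let $\chi$ be an even smooth cutoff with values in $[0,1]$, compactly supported in $(-m,m)$ and equal to one on $[-m+\eta,m-\eta]$. Let $\tilde H$ agree with $H_m$ near $0$ and satisfy $\tilde H''=\chi H_m''$ on $\mathbb R$. Put
$$H_{m+1}(x)=\tilde H(x)+\eta\log^2\Big(1-\frac{x^2}{(m+1)^2}\Big)+\text{const}.$$
Then $e^{-H_{m+1}}$ is an even log-concave bump on $[-m-1,m+1]$. As $\eta\to0$, it tends to $e^{-H_m}$ uniformly and in $L^1$. Also $H_{m+1}\to H_m$, with all derivatives, on compact subsets of $(-m,m)$.

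As in Step 2 of Section 5.3, the law of $\lambda_n$ for fixed $n$ is continuous under uniform convergence of bounded densities. We may therefore choose $\eta$ so that each of the following is at most $2^{-m}$:

- the Lévy distance by which the law of $2\lambda_{n_k}$ changes, for every $k\le m$;
- the uniform and $L^1$ distances between the two densities;
- the $C^m$ norm of $H_{m+1}-H_m$ on $[-m/2,m/2]$.

The limit of the $e^{-H_m}$ is a positive, even, $C^\infty$ log-concave density. For this density, the law of $2\lambda_{n_m}$ is within $3\cdot2^{-m}$ of $\chi^2_1$. ∎
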